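# Doubly-Robust Kernel Machines Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When responses are missing, a doubly-robust kernel machine minimizes a regularized risk with signed weights. For the hinge and quantile losses this objective is in general neither convex nor smooth. We ask whether it matters which of its critical points an algorithm returns, and show that the answer depends on the kernel. For the Gaussian kernel and covariates with a bounded density, all critical points are simultaneously consistent and doubly robust. Under a domination condition they satisfy an oracle inequality whose stochastic term is $1/(n\lambda)$ up to logarithms. For a generic infinitely differentiable universal kernel, the same objective has inconsistent local minimizers, even when both working models are exactly correct. This failure is caused by kinks of the loss whose size depends on the response.

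## 1. Introduction

We study kernel learning from a sample in which only some responses are recorded. An example is the Los Angeles homeless survey analyzed by Liu and Goldberg (2018). Covariates are available for every census tract, but counts are available only for the tracts that were visited. One may wish to predict the mean count, to predict a quantile of the count, or to classify tracts as having a high or a low count.

For the first task, Liu and Goldberg introduced a doubly-robust kernel machine. It combines a model for the missing mechanism with a model for the response, and it is consistent if either is correct. They restricted it to the quadratic loss, for which the augmented loss is convex, and left other losses open. The other two tasks call for the quantile and hinge losses. With a discrete response, augmentation then creates concave kinks at a positive fraction of the observations. The objective is still a difference of convex functions, so the concave-convex procedure (Yuille and Rangarajan, 2003) applies. That procedure, however, only finds a critical point.

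This suggests a question: *is convexity needed at all, or is every critical point of the doubly-robust objective a good estimator?* We give three answers.

1. For the Gaussian kernel, convexity is not needed. For the hinge, quantile and $\epsilon$-insensitive losses, the worst critical point is consistent and doubly robust (Theorem 4.1). The covariates need a bounded density, but the conditional law of the response is arbitrary.
2. Under a domination condition, which always holds in classification, the worst critical point has learning rate $n^{-\gamma/(1+\gamma)}$ up to logarithms. Here $\gamma$ is the approximation exponent (Theorem 4.2 and Corollary 4.1).
3. Smoothness and universality of the kernel do not explain these facts. For a generic smooth kernel, in the sense of Baire, there are inconsistent local minimizers (Theorem 4.3). Such kernels lie arbitrarily close to the Gaussian kernel.

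The first result cannot be derived from uniform convergence of subgradients, which is false here. We instead show that a bad critical point must lie extremely close to one of a bounded number of nonrandom functions. We then use an unusually isolated observation to show that critical points cannot be predicted so precisely.

Earlier work on signed-weight risks mostly avoids the question. Foster and Syrgkanis (2023) transfer the guarantees of a given learning algorithm, such as global minimization, to estimated nuisance models. Other authors change the loss (du Plessis, Niu and Sugiyama, 2015) or the risk estimator (van der Laan, Carone and Luedtke, 2024) to retain convexity. Natarajan et al. (2013) observe that online gradient descent needs convexity only in expectation. These approaches do not describe the critical points of the nonconvex objective.

Critical points of empirical risks are well understood for smooth losses (Mei, Bai and Montanari, 2018; Foster, Sekhari and Sridharan, 2018) and for weakly convex losses (Davis and Drusvyatskiy, 2018; Ruan, 2024). A concave kink violates both assumptions. Foster, Sekhari and Sridharan also treat kinks under a margin assumption. Our quantity $\omega(f)$ plays a similar role, but we assume no bound on it. Qi et al. (2019) and Tian and Royset (2026) allow concave kinks when the parameter has a fixed finite dimension, whereas our parameter space is infinite-dimensional and the regularization vanishes.

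On the negative side, Tian and Royset (2025) construct random functions for which uniform laws for subdifferentials, and consistency of stationary points, fail. Wang, Díaz and Jiang (2026) find empirical local minima near population saddles in robust phase retrieval. In Theorem 4.3 the loss can be the ordinary hinge loss, the population risk is convex, and the local minimizers approach a function that is not even stationary for it. The construction was suggested by the pinning of elastic interfaces by random forces of mean zero (Dondl, Jesenko and Scheutzow, 2020).

Section 2 fixes notation and Section 3 defines the critical points. Section 4 states the results, and Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2. Preliminaries

We observe $n$ independent copies $O_i$ of $O=(M,X,MY)$. The covariate $X$ lies in a compact set $\mathcal X\subset\mathbb R^d$. The response $Y$ lies in a bounded set $\mathcal Y\subset\mathbb R$ and is recorded when $M=1$. Let $\pi(x)=P(M=1\mid X=x)$, and let $F(\cdot\mid x)$ be the conditional law of $Y$.

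Let $\hat\pi$ and $\hat F$ be working models for $\pi$ and $F$, possibly depending on $n$. We treat them as nonrandom. By conditioning, this covers models fitted on an independent sample. Remark 4.2 treats models fitted on the same sample.

**Assumption 2.1.** $M$ and $Y$ are independent given $X$, and $\pi$ and $\hat\pi$ take values in $[c,1]$ for some $c>0$.

This assumption is in force throughout. The loss $L(y,t)\ge0$ is convex and 1-Lipschitz in $t$, and $L(y,0)$ is bounded. We write $L'_-$ and $L'_+=L'$ for its left and right derivatives in $t$. The same convention applies to other functions of $t$. The risk is $R(f)=E\,L(Y,f(X))$, and $R^*$ is its infimum over measurable $f$.

Let $k$ be a continuous kernel with reproducing kernel Hilbert space $\mathcal H$ and norm $\|\cdot\|$. Put $k_x=k(x,\cdot)$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathcal X$. If $k$ is universal, then $\inf_{\mathcal H}R=R^*$ (Steinwart and Christmann, 2008, Section 5.5). The Gaussian kernel is $k(x,x')=\exp(-|x-x'|^2/2)$. Any other fixed bandwidth reduces to this one by rescaling $\mathcal X$.

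## 3. Critical points of doubly-robust kernel machines

### 3.1. The augmented objective

Let $H(x,t)=\int L(y,t)\,F(dy\mid x)$, and define $\hat H$ in the same way from $\hat F$. The augmented loss and the objective of Liu and Goldberg are
$$
\ell(O,t)=\frac{M}{\hat\pi(X)}L(Y,t)-\frac{M-\hat\pi(X)}{\hat\pi(X)}\hat H(X,t),\qquad
J(f)=\lambda\|f\|^2+\frac1n\sum_{i=1}^n\ell(O_i,f(X_i)).
$$
Call $g$ an *admissible slope* at $(O,t)$ if
$$
g\in\frac{M}{\hat\pi(X)}\,\partial L(Y,t)-\frac{M-\hat\pi(X)}{\hat\pi(X)}\,\partial\hat H(X,t),
$$
where $\partial$ is the convex subdifferential in $t$. Such slopes satisfy $|g|\le G:=2/c$. A function $f$ is a *critical point* if
$$
2\lambda f+\frac1n\sum_{i=1}^n g_ik_{X_i}=0 \tag{3.1}
$$
for some admissible slopes $g_i$ at $(O_i,f(X_i))$. Let $\mathcal C_n$ be the set of critical points.

**Lemma 3.1.** *The set $\mathcal C_n$ is nonempty. It contains all local minimizers and Clarke stationary points of $J$, and all fixed points of the concave-convex procedure.*

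*Proof.* Projection onto the span of the $k_{X_i}$ does not increase $J$. On this span $J$ is continuous and coercive, so a global minimizer exists. Local minimizers are Clarke stationary, and Clarke's sum rule gives (3.1). The concave-convex procedure linearizes the terms with negative weight and minimizes the resulting convex function. At a fixed point, its optimality condition is (3.1). ∎

### 3.2. Interval losses

We call $L$ an *interval loss* if
$$
L(y,t)=\tau_-\,(l(y)-t)_++\tau_+\,(t-u(y))_+ .
$$
Here $\tau_\pm\in(0,1]$, and $l\le u$ are measurable functions with values in $[-T,T]\cup\{-\infty\}$ and $[-T,T]\cup\{+\infty\}$, respectively, for some $T>0$. The hinge, absolute, quantile and $\epsilon$-insensitive losses all have this form.

For the hinge loss and an observed response $Y=1$,
$$
\ell(O,t)=(1+w)(1-t)_+-w(1+t)_+,\qquad w=\Big(\frac1{\hat\pi(X)}-1\Big)\hat F(\{-1\}\mid X).
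$$
Thus $\ell$ has a concave kink whenever $w>0$. One useful property does survive augmentation.

**Lemma 3.2.** *Let $L$ be an interval loss. If $M=1$ and $t\notin[l(Y),u(Y)]$, then every admissible slope satisfies $|g|\ge\min(\tau_-,\tau_+)$.*

*Proof.* If $t>u(Y)$, then $\partial L(Y,t)=\{\tau_+\}$ and $\partial\hat H(X,t)\subset[-\tau_-,\tau_+]$. Hence $g\ge\tau_+/\hat\pi-(1/\hat\pi-1)\tau_+=\tau_+$. The case $t<l(Y)$ is symmetric. ∎

## 4. Theoretical results

### 4.1. Assumptions, conditions and errors

The accuracy of the working models enters through the product
$$
Err_n=E\Big[\Big|\frac{\pi(X)}{\hat\pi(X)}-1\Big|\,\sup_t\big|H'(X,t)-\hat H'(X,t)\big|\Big].
$$
It vanishes if either model is correct. It is $O(n^{-1/2})$ if either the mean absolute error of $\hat\pi$ or the mean total variation error of $\hat F$ is $O(n^{-1/2})$. The approximation error is
$$
A_2(\lambda)=\inf_{f\in\mathcal H}\{\lambda\|f\|^2+R(f)\}-R^*.
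$$

**Assumption 4.1.** The kernel is Gaussian, and $X$ has a bounded Lebesgue density.

The next condition is used only for rates.

**Condition 4.1.** There is a finite measure $\Lambda$ on $\mathcal Y$ such that $F(\cdot\mid x)\le\Lambda$ and $\hat F(\cdot\mid x)\le\Lambda$ for all $x$ and $n$.

It holds whenever $\mathcal Y$ is finite. It also holds for responses with uniformly bounded densities and finitely many atoms at fixed locations. The last condition identifies the losses that can cause trouble.

**Condition 4.2.** There is a point $t_0$ such that the jump $\Delta(y)=L'_+(y,t_0)-L'_-(y,t_0)$ is not constant in $y$, and $L'_-(y,t_0)$ takes both positive and negative values.

The hinge loss satisfies this condition with $t_0=1$. More generally, an interval loss with $u(y_1)<l(y_2)$ for some $y_1,y_2$ satisfies it with $t_0=l(y_2)$. In these cases $\Delta$ vanishes for some $y$.

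### 4.2. Theoretical results for the Gaussian kernel

**Theorem 4.1.** *Let $L$ be an interval loss and let Assumption 4.1 hold. Suppose that*
$$
\lambda_n\to0,\qquad n\lambda_n/\log^2n\to\infty,\qquad Err_n^2/\lambda_n\to0 .
$$
*Then $\sup_{f\in\mathcal C_n}R(f)\to R^*$ in probability.*

No regularity of $F$ or $\hat F$ is required. For example, when $\hat\pi=\pi$, the working law $\hat F(\cdot\mid x)$ may be a point mass at an arbitrary imputed value.

**Remark 4.1.** Subgradients need not converge uniformly under these assumptions. Take the quantile loss and correct working models, and let $Y$ be independent of $X$ with an atom at zero. By universality, every ball around zero in $\mathcal H$ contains a function that is positive at all the $X_i$ and negative with $P_X$-probability at least $1-1/n$. At that function the empirical and population subgradients differ by $P(Y=0)\,Ek_X+o_p(1)$.

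We next give a finite-sample oracle inequality. It does not require an interval loss.

**Theorem 4.2.** *Let Assumption 4.1 and Condition 4.1 hold. Let $n\ge3$, $\lambda\ge G/n$ and $\eta>0$. With probability at least $1-e^{-\eta}$, every $f\in\mathcal C_n$ with $\|f\|_\infty\ge1/n$ satisfies*
$$
\lambda\|f\|^2+R(f)-R^*\le A_2(\lambda)+\frac{Err_n^2}{2\lambda}+C\,\frac{\log^{2d+1}n+\eta}{n\lambda}.
$$
*The constant $C$ depends only on $d$, $c$, $\mathcal X$, the density bound and $\Lambda(\mathcal Y)$. For the hinge loss, the restriction $\|f\|_\infty\ge1/n$ is unnecessary.*

Up to the logarithm, the last term has the order that stability arguments give for the convex machine with no missing data (Bousquet and Elisseeff, 2002).

**Corollary 4.1.** *Let $L$ be an interval loss, and let Assumption 4.1 and Condition 4.1 hold. Suppose that $Err_n=O(n^{-1/2})$ and $A_2(\lambda)=O(\lambda^\gamma)$ for some $\gamma\in(0,1]$. For $\lambda_n=(n^{-1}\log^{2d+1}n)^{1/(1+\gamma)}$,*
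$$
\sup_{f\in\mathcal C_n}R(f)-R^*=O_p\Big(\big(n^{-1}\log^{2d+1}n\big)^{\gamma/(1+\gamma)}\Big).
$$

For comparison, Liu and Goldberg (2018) use the same approximation assumption, without a density assumption. With the Gaussian kernel, their exponents approach $\gamma/(2\gamma+1)$ for the weighted-complete-case hinge machine and $\gamma/(2\gamma+2)$ for the doubly-robust quadratic machine.

**Remark 4.2.** For the hinge loss, the corollary needs no sample splitting in the usual parametric setting. Suppose that $\hat\pi$ and $\hat F(\{1\}\mid\cdot)$ are fitted on the same sample and lie uniformly within $O_p(n^{-1/2})$ of nonrandom limits, one of which is correct. Each $g_i$ is then uniformly within $O_p(n^{-1/2})$ of a slope that is admissible for the limits. Applying the proof of Theorem 4.2 to the limits only adds $O_p(n^{-1/2})$ to the right side of (A.7).

### 4.3. Theoretical results for general kernels

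Let $\mathcal K$ be the set of infinitely differentiable positive semidefinite kernels on $[0,1]^2$, with the topology of uniform convergence of all derivatives. This space is completely metrizable. A property is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem, such an intersection is dense.

**Theorem 4.3.** *Let Condition 4.2 hold. There is a distribution with $X$ uniform on $[0,1]$, constant propensity $\pi$ and finitely many response values, for which the following holds with $\hat\pi=\pi$ and $\hat F=F$.*

1. *The constant function $t_0$ satisfies $R(t_0)>R^*$.*
2. *Let $\lambda_n\to0$ and $\lambda_n\ge1/n$. A generic $k\in\mathcal K$ is universal and satisfies*
$$
\limsup_{n\to\infty}P\big(J\text{ has a local minimizer }f\text{ with }\|f-t_0\|_\infty\le n^{-1/3}\big)=1 .
$$

*If $\Delta(y)=0$ for some $y$, then $\pi$ may be any prescribed number in $(0,1)$.*

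For the hinge loss, these local minimizers disagree with the Bayes classifier on half of the covariate space. This can happen however small the fraction of missing responses is. The global minimizer remains consistent when $n\lambda_n^2\to\infty$, by (A.8) below.

The dependence of the kink on the response is essential.

**Proposition 4.1.** *Let $k$ be any universal kernel and let $Err_n\to0$. Suppose that for some $y_0$ the functions $L(y,\cdot)-L(y_0,\cdot)$ are differentiable, and that their derivatives have a common modulus of continuity. If $\lambda_n\to0$ sufficiently slowly, then the supremum of $R$ over all local minimizers of $J$ tends to $R^*$ in probability.*

This covers the logistic and Huber losses. It also covers nonsmooth losses whose nonsmooth part is the same for every response.

## 5. Conclusion and discussion

Under the assumptions of Theorem 4.1, the doubly-robust Gaussian machine can be used for classification and quantile regression with no change to its loss. Any algorithm that returns a critical point is consistent, whatever its starting value. Theorem 4.3 shows that such a guarantee cannot follow from universality and the polynomial entropy bounds implied by smoothness.

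Several questions remain. Theorem 4.3 is an existence result along a subsequence, and the excess risk it exhibits is a small constant. It does not show that a particular algorithm reaches the bad minimizers, and it does not decide the case of the Matérn kernels. We also do not know whether Theorem 4.1 extends to singular covariate distributions or to shrinking bandwidths.

## Appendix A. Proofs of theoretical results

We write $\mathbb P_n$ for the empirical measure and $\mathbb P_n[gh]=n^{-1}\sum_ig_ih(X_i)$. In expectations involving a sample-dependent function, that function is held fixed. Constants $C$ may change from line to line.

### A.1. Auxiliary results

Assumption 4.1 holds in Sections A.1–A.4, so $\|f\|_\infty\le\|f\|$. Let $\mathcal X\subset\{|x|\le r_0\}$.

**The basic inequality.** By Assumption 2.1,
$$
E[\ell'(O,t)\mid X]=H'(X,t)+\Big(\frac{\pi(X)}{\hat\pi(X)}-1\Big)\{H'(X,t)-\hat H'(X,t)\}. \tag{A.1}
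$$
Fix $f_0\in\mathcal H$. For a critical point $f$ with slopes $g_i$, put
$$
Z(f)=E[\ell'(O,f(X))(f-f_0)(X)]-\mathbb P_n[g(f-f_0)].
$$
By (A.1) and the convexity of $H$, the expectation is at least $R(f)-R(f_0)-Err_n\|f-f_0\|$. Taking the inner product of (3.1) with $f-f_0$ therefore gives
$$
\lambda\|f\|^2+R(f)\le\lambda\|f_0\|^2+R(f_0)+Z(f)+Err_n\|f-f_0\|-\lambda\|f-f_0\|^2 . \tag{A.2}
$$

**Polynomial approximation.** Let $\mathcal F_n$ be the set of finite sums $\sum_j\alpha_jk_{x_j}$ with $x_j\in\mathcal X$ and $\sum_j|\alpha_j|\le n$. If $\lambda\ge G/n$, then $\mathcal C_n\subset\mathcal F_n$. Any $f,\tilde f\in\mathcal F_n$ extend to entire functions and satisfy
$$
\|f\|\le n,\qquad |f(x+iy)|\le ne^{|y|^2/2},\qquad \|f-\tilde f\|^2\le2n\|f-\tilde f\|_\infty . \tag{A.3}
$$
The last bound follows from the reproducing property.

For a real unit vector $v$, apply Cauchy's estimates to $\zeta\mapsto f(\zeta v)$ on the circle $|\zeta|=\sqrt m$. If $m\ge4r_0^2$, the Taylor polynomial $p_f$ of degree $m$ then satisfies
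$$
\|f-p_f\|_\infty\le ne^{m/2}\sum_{j>m}(r_0/\sqrt m)^j\le\varepsilon:=n(er_0^2/m)^{m/2}. \tag{A.4}
$$

**Slopes near a kink.** Define
$$
\Omega(O,t)=\frac M{\hat\pi}L'(Y,t)+\Big|\frac M{\hat\pi}-1\Big|\hat H'(X,t),\qquad W_\delta(O,t)=\Omega(O,t+\delta)-\Omega(O,t-\delta).
$$
The function $\Omega$ is nondecreasing in $t$ and bounded by $G$ in absolute value. By monotonicity of subdifferentials, every admissible slope $g$ at $(O,f(X))$ satisfies
$$
|g-\ell'(O,p_f(X))|\le W_{2\varepsilon}(O,p_f(X))\le W_{3\varepsilon}(O,f(X)). \tag{A.5}
$$
This applies in particular to $g=\ell'(O,f(X))$.

Let $\nu_x$ be the Stieltjes measure of $t\mapsto E[\Omega(O,t)\mid X=x]$. Its mass is at most $2G$. Put
$$
\omega(f)=E\,W_{3\varepsilon}(O,f(X))=E\,\nu_X\big((f(X)-3\varepsilon,\,f(X)+3\varepsilon]\big).
$$

**Lemma A.1.** *Let $\Phi$ be entire on $\mathbb C^d$, with $|\Phi(x+iy)|\le3ne^{|y|^2/2}$. Suppose that $|\Phi(x_0)|\ge s>0$ at a real point $x_0$, and that $|x-x_0|\le r$ for all $x\in\mathcal X$. If $0<\theta<1$ and*
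$$
\log(s/\delta)\ge\{4+\log(1/\theta)\}\{\log(3n/s)+15r^2\},
$$
*then $P(|\Phi(X)|\le\delta)\le C\theta r^d$.*

*Proof.* We use Cartan's estimate in the following form (Levin, 1980, Chapter I, Theorem 11). Let $h$ be holomorphic on $|\zeta|\le2er$, with $h(0)=1$ and $|h|\le S$. Then
$$
\log|h(\zeta)|\ge-\{2+\log(3e/(2\theta))\}\log S
$$
for $|\zeta|\le r$, outside discs whose radii sum to at most $4\theta r$.

Apply this to $h(\zeta)=\Phi(x_0+\zeta v)/\Phi(x_0)$ for each real unit vector $v$, with $\log S=\log(3n/s)+15r^2$. On each ray from $x_0$, the points within distance $r$ at which $|\Phi|\le\delta$ have total length at most $8\theta r$. Integrate in polar coordinates and use the density bound. ∎

**Lemma A.2.** *Let $\xi(o,t)\in[-1,1]$ be measurable and nondecreasing in $t$. Let $\Psi(o)$ be measurable with values in the unit ball of a separable Hilbert space. Put $D=(m+1)^d$. With probability at least $1-e^{-\eta}$,*
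$$
\sup_{\deg p\le m}\big\|(\mathbb P_n-P)\,\xi(O,p(X))\Psi(O)\big\|\le C\sqrt{\frac{D\log(e+n/D)+\eta}{n}},
$$
*where the supremum is over polynomials.*

*Proof.* For fixed $s$, the sets $\{o:\xi(o,p(x))>s\}$ have VC dimension at most $D$. To see this, take $D+1$ points and a nonzero vector $(c_i)$ with $\sum_ic_ip(x_i)=0$ for all $p$. Suppose that $p$ picks out $\{i:c_i>0\}$ and $\tilde p$ picks out its complement. Monotonicity gives $\sum_ic_i(p-\tilde p)(x_i)>0$, a contradiction.

Now symmetrize and write $\xi=-1+\int_{-1}^11\{\xi>s\}\,ds$. By Sauer's lemma, each $s$ gives at most $\exp\{CD\log(e+n/D)\}$ patterns on the sample. For each pattern, the norm of the Rademacher average has mean at most $n^{-1/2}$. By bounded differences, it is sub-Gaussian about its mean with variance proxy $1/n$. The maximal inequality bounds the expected supremum, and McDiarmid's inequality completes the proof. ∎

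### A.2. Proof of Theorem 4.1

Fix $\delta>0$ and $f_0\in\mathcal H$ with $R(f_0)\le R^*+\delta$. We show that, with probability tending to one, no critical point has $R(f)>R^*+3\delta$.

Let $n$ be large. Put
$$
a=\log\log n,\qquad m=\lceil n^{1/d}a^{-1/2}\rceil,\qquad K=16d,\qquad s=n^{-4Kq},
$$
where $q$ is an odd integer with $q\sim n^{1/d}/a$. Then $(m+1)^d=o(n)$, and (A.4) gives $\varepsilon\le n^{-m/(3d)}$. Hence $\log(1/\varepsilon)/\log(1/s)\to\infty$.

**Step 1. A bad critical point stays close to the kinks.** Let $[t]$ denote $t$ clipped to $[-T,T]$. Split $Z(f)=Z_1+Z_2$ according to
$$
f-f_0=([f]-f_0)+(f-[f]).
$$

In $Z_1$, replace both integrands by $\ell'(O,p_f)([p_f]-f_0)$. By (A.5), each changes by at most $(T+\|f_0\|_\infty)W_{2\varepsilon}(O,p_f)+G\varepsilon$.

The functions $W_{2\varepsilon}(o,t)$ and $\ell'(o,t)([t]-f_0(x))$ are linear combinations of a fixed number of bounded nondecreasing functions of $t$, with bounded coefficients depending on $o$. For the second function, use
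$$
L'\cdot[t]=(L'+1)([t]+T)-TL'-[t]-T
$$
and the same identity for $\hat H'$. Lemma A.2 now gives, uniformly over critical points,
$$
Z_1\le C_0\,\omega(f)+o_p(1),\qquad C_0=2(T+\|f_0\|_\infty).
$$

For $|t|>T$, the admissible slope is unique and depends on $t$ only through its sign. Thus $Z_2=(P-\mathbb P_n)\chi(O,f(X))$, where $\chi(o,t)=\ell'(o,t)(t-[t])$ is $G$-Lipschitz in $t$ and vanishes at zero. Symmetrization and contraction give
$$
E\sup_{\|f\|\le B}|(P-\mathbb P_n)\chi(O,f(X))|\le CB/\sqrt n .
$$
Divide by $B$ and sum over dyadic $B\in[1,2n]$. This yields $Z_2\le(1+\|f\|)\,O_p(n^{-1/2}\log n)$, again uniformly.

Insert these bounds in (A.2) and use $xy-\lambda y^2\le x^2/(4\lambda)$. The conditions on $\lambda_n$ give, uniformly over $\mathcal C_n$,
$$
\lambda\|f\|^2+R(f)\le R^*+\delta+C_0\,\omega(f)+o_p(1). \tag{A.6}
$$
Since $\omega\le2G$, we also obtain $\sup_{\mathcal C_n}\|f\|^2=o_p(n)$. Put $\rho=\delta/C_0$. With probability tending to one, every critical point with $R(f)>R^*+3\delta$ belongs to the nonrandom set
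$$
\mathcal B_n=\{f\in\mathcal F_n:\ \omega(f)\ge\rho,\ \|f\|_\infty\le\sqrt n,\ R(f)>3\delta\}.
$$

**Step 2. A bounded number of tiny balls cover $\mathcal B_n$.** Suppose that $f,\tilde f\in\mathcal F_n$ and $\|f-\tilde f\|_\infty>s$. Apply Lemma A.1 to $f-\tilde f$ with $r=2r_0$ and threshold $6\varepsilon$. Since $\log(1/\varepsilon)/\log(1/s)\to\infty$, its hypothesis holds for every fixed $\theta$ when $n$ is large. Therefore
$$
P(|f(X)-\tilde f(X)|\le6\varepsilon)=o(1),
$$
uniformly over such pairs.

Give $\mathcal X\times\mathbb R$ the measure $P_X(dx)\nu_x(dt)$, whose mass is at most $2G$. For $f\in\mathcal B_n$, the tube $\{(x,t):-3\varepsilon<t-f(x)\le3\varepsilon\}$ has measure at least $\rho$. The tubes of two functions more than $s$ apart intersect in measure $o(1)$.

By Bonferroni's inequality, for large $n$ at most $2G/\rho+1$ members of $\mathcal B_n$ can be pairwise more than $s$ apart. Hence that many closed supremum-norm balls of radius $s$, centered in $\mathcal B_n$, cover $\mathcal B_n$. It remains to prove that, for every nonrandom sequence $f_n\in\mathcal B_n$,
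$$
\alpha_n:=P\big(\exists f\in\mathcal C_n:\ \|f-f_n\|_\infty\le s\big)\to0 .
$$

**Step 3. A test function that detects one observation.** Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$. For $z\in\mathcal X$, define
$$
h_z(x)=k(z,x)\Big\{\frac{\mathsf T_q(w)}{qw}\Big\}^K,\qquad w=\frac{|x-z|}{2r_0}.
$$
Because $q$ is odd, the second factor is a polynomial in $x-z$. Its degree is less than $Kq$, and its coefficients have absolute sum at most $C^q$.

The functions $k(z,x)(x-z)^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, are orthonormal in the Gaussian space on $\mathbb R^d$ (Steinwart and Christmann, 2008, Section 4.4). Restriction to $\mathcal X$ does not increase norms. Thus, for large $n$ and $x\in\mathcal X$,
$$
h_z(z)=1,\qquad |h_z(x)|\le C(q|x-z|)^{-K},\qquad \|h_z\|\le C^q\sqrt{(Kq)!}\le n^{Kq}.
$$

**Step 4. An isolated observation exists.** Let $E_n$ be the set of observations for which $M=1$ and the distance from $f_n(X)$ to $[l(Y),u(Y)]$ exceeds $\delta$. This distance is at least $L(Y,f_n(X))$ and at most $T+\sqrt n$. Since $R(f_n)>3\delta$, Assumption 2.1 gives
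$$
P(E_n)\ge2c\delta/(T+\sqrt n).
$$

Draw two independent samples of size $n$. We claim that, with probability tending to one, the first contains an observation $O_i\in E_n$ for which the sum of $|h_{X_i}|$ over the other $2n-1$ covariates is at most $2/a$.

To prove this, replace the samples by independent Poisson processes of intensity $nP$. Put $r=a^2n^{-1/d}$ and $r_1=n^{-3/(4d)}$. Call a point with covariate $z$ *isolated* if both of the following hold:

- no other point of either process has its covariate within distance $r$ of $z$;
- the sum of $|h_z|$ over the covariates at distances in $(r,r_1]$ is at most $1/a$.

The second sum has mean at most $Cnq^{-K}r^{d-K}\le Ca^{2d-K}$. By Markov's inequality and independence on disjoint regions, a point added at any $z\in\mathcal X$ is isolated with probability at least $\frac12\exp(-Ca^{2d})=n^{-o(1)}$. By Mecke's formula, the expected number of isolated points of the first process in $E_n$ is at least $n^{1/2-o(1)}$.

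Partition $\mathbb R^d$ into a grid of cubes of side $r_1$. Isolated points are $r$-separated, so each cube contains at most $C(r_1/r)^d\le Cn^{1/4}$ of them. For each cube, consider the event that it contains an isolated point of the first process in $E_n$. The probabilities of these events sum to at least $n^{1/4-o(1)}$.

Each event depends only on the points within distance $r_1$ of its cube. The events therefore split into $4^d$ families, each consisting of independent events. The probability that none occurs is at most $\exp(-n^{1/4-o(1)})$. Conditioning both processes to have exactly $n$ points multiplies this bound by $O(n)$.

Finally, covariates at distance greater than $r_1$ contribute at most $Cn(qr_1)^{-K}\le1/a$. This proves the claim.

**Step 5. Two samples cannot have almost the same critical point.** With probability $\alpha_n^2$, the two samples have critical points $f$ and $\tilde f$ that are both within $s$ of $f_n$. Suppose that the event of Step 4 also occurs, with observation $O_i$.

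Since $s<\delta$, Lemma 3.2 gives $|g_i|\ge\min(\tau_-,\tau_+)$. Subtract the two equations (3.1) and take the inner product with $h_{X_i}$. This gives
$$
2\lambda n\,|\langle f-\tilde f,h_{X_i}\rangle|\ge\min(\tau_-,\tau_+)-2G/a .
$$
By (A.3) and Step 3, the left side is at most
$$
2\lambda n\sqrt{4ns}\;n^{Kq}=4\lambda n^{3/2-Kq}\to0 .
$$
For large $n$ these inequalities are incompatible. Thus $\alpha_n^2$ is at most the probability that the event of Step 4 fails, and $\alpha_n\to0$. ∎

### A.3. Proof of Theorem 4.2

Take $m=\lceil C_1\log^2n\rceil$, with $C_1$ large. Then $\varepsilon\le ne^{-m/2}$. By (A.5) and Lemma A.2, with probability at least $1-e^{-\eta}$, every $f\in\mathcal F_n$ and every choice of admissible slopes at $f$ satisfy
$$
\big\|E[\ell'(O,f(X))k_X]-\mathbb P_n[gk_X]\big\|\le2\omega(f)+C\sqrt{\frac{\log^{2d+1}n+\eta}{n}} . \tag{A.7}
$$

Let $\nu^y$ be the Stieltjes measure of $L'(y,\cdot)$. Under Condition 4.1, every $\nu_x$ is dominated by the finite measure $G\int\nu^y\,\Lambda(dy)$. Fubini's theorem gives
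$$
\omega(f)\le C\sup_tP(|f(X)-t|\le3\varepsilon).
$$

Suppose that $|f(x_1)|\ge1/n$ for some $x_1\in\mathcal X$. Choose $x_2\in\mathbb R^d$ at distance $3\sqrt{\log n}$ from $\mathcal X$. Since $f\in\mathcal F_n$, we have $|f(x_2)|\le n^{-7/2}\le1/(2n)$. For every $t$, therefore, $|f-t|\ge1/(4n)$ at one of these two points.

For $|t|\le2n$, apply Lemma A.1 to $f-t$ with
$$
s=1/(4n),\qquad r=2r_0+3\sqrt{\log n},\qquad\theta=n^{-2}.
$$
The right side of its hypothesis is $O(\log^2n)$, so the threshold $3\varepsilon$ is allowed when $C_1$ is large. Hence $P(|f(X)-t|\le3\varepsilon)\le C/n$. For $|t|>2n$ this probability is zero. Thus $\omega(f)\le C/n$.

For the hinge loss, $\nu_x$ is supported on $\{-1,1\}$. In that case $\omega(f)=0$ whenever $\|f\|_\infty<1/n$.

For all the critical points in the statement, (A.7) now gives
$$
Z(f)\le\delta_n\|f-f_0\|,\qquad\delta_n^2=C(\log^{2d+1}n+\eta)/n .
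$$
The last three terms of (A.2) sum to at most
$$
\frac{(\delta_n+Err_n)^2}{4\lambda}\le\frac{\delta_n^2+Err_n^2}{2\lambda}.
$$
Take the infimum over $f_0$. ∎

### A.4. Proof of Corollary 4.1

Theorem 4.2 gives the rate for critical points with $\|f\|_\infty\ge1/n$. Every other critical point satisfies $|R(f)-R(0)|\le1/n$. If $R(0)=R^*$, these also satisfy the rate. If $R(0)>R^*$, Theorem 4.1 shows that they are absent with probability tending to one. ∎

### A.5. Proof of Theorem 4.3

We perturb a polynomial kernel by many small, narrow features. On $[1/2,1]$, concave kinks turn some of these features into switches with two stable positions. The switches decide on which side of $t_0$ certain fitted values in $[0,1/2)$ lie. Suitable choices cancel the slope of the population risk.

**Step 1. Stable local minima.** A *trap* of a continuous function is a nonempty compact set that is its full set of minimizers over some open set. In finite dimension, traps are stable under locally uniform convergence: every neighborhood of a trap of the limit eventually contains a trap of the approximating function. Indeed, on a small compact neighborhood of the trap, the boundary minimum strictly exceeds the overall minimum, and this inequality persists.

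Let $\mathbf K$ be the Gram matrix. Let $\Phi$ be any bounded linear map from a Hilbert space to $\mathbb R^n$ with $\Phi\Phi^*=\mathbf K$, and consider
$$
w\mapsto\lambda|w|^2+n^{-1}\sum_i\ell(O_i,(\Phi w)_i).
$$
For $\mathbf t=\Phi w$, the squared norm $|w|^2$ equals $\mathbf t^\top\mathbf K^+\mathbf t$ plus the squared norm of the component of $w$ in $\ker\Phi$. Here $\mathbf K^+$ is the pseudoinverse. Hence the event
$$
\mathcal T_n(k)=\{\text{there is a trap on which every }(\Phi w)_i\text{ lies in }(t_0-1/n,\,t_0+1/n)\}
$$
does not depend on the choice of $\Phi$.

Taking $\Phi$ to be evaluation on $\mathcal H$ shows that $\mathcal T_n(k)$ supplies a local minimizer of $J$ with such fitted values. Taking $\Phi=\mathbf K^{1/2}$ shows that, for a fixed sample, $\mathcal T_n(k)$ is an open condition on $k$. By Fatou's lemma, $k\mapsto P(\mathcal T_n(k))$ is lower semicontinuous.

**Step 2. The distribution.** Choose a finite set $\mathcal Y_0$ on which both parts of Condition 4.2 hold, and include a zero of $\Delta$ if one exists. There are laws $S_\mu$ with full support on $\mathcal Y_0$, affine in $\mu$ near zero, such that $\int L'_-(y,t_0)\,dS_\mu=\mu$. Choose $\pi\in(0,1)$ with
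$$
\min_{\mathcal Y_0}\Delta<(1-\pi)\int\Delta\,dS_0 .
$$
This is possible because $\Delta$ is not constant. Every $\pi\in(0,1)$ works if the minimum is zero. Take $c=\pi$. Fix $\mu_0>0$ so small that, for $|\mu|\le\mu_0$, the law $S_\mu$ has full support, satisfies the same strict inequality, and has $\int\Delta\,dS_\mu\ge2\mu_0$.

Let $a$ and $b$ be the left and right derivatives of $\ell(O,\cdot)$ at $t_0$. When the true and working laws both equal $S_\mu$,
$$
Ea=\mu,\qquad Eb\ge\mu+2\mu_0 .
$$
If $M=1$, then $b-a=\{\Delta(Y)-(1-\pi)\int\Delta\,dS_\mu\}/\pi$, which is negative with positive probability. By compactness,
$$
\kappa:=e^{-1}\inf_{|\mu|\le\mu_0}E(a-b)_+>0 .
$$

Let $Y$ have law $S_\mu$ on $I_1=[0,1/2)$ and law $S_{-\mu_0}$ on $I_2=[1/2,1]$. The number $\mu\in(0,\mu_0]$ is chosen in Step 3. On $I_1$, the conditional risk has left derivative $\mu>0$ at $t_0$. This proves part 1.

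For observation $i$, let $\psi_i(r)$ equal $a_ir$ for $r\le0$ and $b_ir$ for $r\ge0$.

**Step 3. Switches.** Choose smooth functions $\phi$ and $\varphi$ on $\mathbb R$, supported in $[0,1]$ and bounded by one in absolute value. Require that $\varphi>0$ on $(0,1)$, that $\phi\not\equiv0$, and that $\phi(1-x)=-\phi(x)$.

Consider observations at positions $U_i\in[0,1]$, and the function
$$
z\mapsto z^2/2+\sum_i\psi_i(z\phi(U_i)).
$$
The sum is linear on each half-line. Call its left and right slopes $\alpha_-$ and $\alpha_+$. The local minimizers are $-\alpha_-$ if $\alpha_->0$, $-\alpha_+$ if $\alpha_+<0$, and zero if neither inequality holds. All are strict. Let $z^-\le z^+$ be the smallest and the largest. Their absolute values are at most $G$ times the number of observations.

Now let the positions form a Poisson process of intensity one, with independent marks $(M,Y)$ distributed as on $I_2$. Reflecting the positions shows that $z^+$ and $-z^-$ have the same law.

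Moreover, $P(z^+>z^-)>0$. Indeed, take exactly two observations with the same slopes $a>b$, at positions $U$ and $1-U$ with $\phi(U)\ne0$. The sum is then $-(a-b)|z\phi(U)|$, so $\alpha_+<0<\alpha_-$. These inequalities persist for nearby positions.

It follows that $Ez^-<0<Ez^+$. For $K$ independent copies, the law of large numbers gives
$$
p_K:=P\Big(\sum_{l\le K}z_l^-<0<\sum_{l\le K}z_l^+\Big)\to1\qquad(K\to\infty).
$$
Choose $K$, then $\beta>0$, and then $\mu\in(0,\mu_0]$, so that
$$
p_K\kappa-(1-p_K)G\ge\kappa/2,\qquad(1-2K\beta)\mu_0>2K\beta G,\qquad\mu<\beta\kappa .
$$
The distribution is now fixed. It depends neither on the kernel nor on $(\lambda_n)$.

**Step 4. The perturbed kernel.** Let $k_0$ be a kernel whose space $V$ consists of all polynomials up to some degree. Put $N=\lfloor\beta n\rfloor$ and $x_j=(j-1)/(2N)$ for $j\le N$. Group $j$ consists of a *target interval* $[x_j,x_j+1/n)$ and $K$ *switch intervals*
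$$
[\tfrac12+x_j+(l-1)/n,\ \tfrac12+x_j+l/n),\qquad l\le K .
$$
All these intervals are disjoint because $2K\beta<1$. Let $\varphi_j$ and $\phi_{jl}$ be the copies of $\varphi$ and $\phi$ rescaled to the target and switch intervals. For $\epsilon,s>0$, define
$$
e_{jl}=\phi_{jl}+\epsilon\varphi_j,\qquad k_{\epsilon,s}(x,x')=k_0(x,x')+2\lambda ns\sum_{j,l}e_{jl}(x)e_{jl}(x').
$$

Use the feature space $V\times\mathbb R^{NK}$ in Step 1, and write the fitted function as $t_0+s(v+\sum z_{jl}e_{jl})$ with $v\in V$. The penalty becomes $\lambda\|t_0+sv\|_V^2+s|z|^2/(2n)$. Subtract the value of the objective at $(v,z)=(0,0)$ and multiply by $n/s$. For a fixed sample, the result converges locally uniformly as $s\downarrow0$ to
$$
Q_\epsilon(v,z)=2n\lambda\langle t_0,v\rangle_V+\frac{|z|^2}2+\sum_i\psi_i\Big(v(X_i)+\sum_{j,l}z_{jl}e_{jl}(X_i)\Big).
$$

The function $Q_0(0,\cdot)$ is a sum of the one-dimensional functions of Step 3, one for each switch interval. Call group $j$ *good* if $\sum_lz_{jl}^-<0<\sum_lz_{jl}^+$. Let $A_j$ and $B_j$ be the sums of $a_i$ and $b_i$ over its target interval. Set all switches of group $j$ to $z^+$ if $B_j<A_j$, and to $z^-$ otherwise. This gives a strict local minimizer of $Q_0(0,\cdot)$.

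For small $\epsilon>0$, the function $Q_\epsilon(0,\cdot)$ therefore has a nearby trap $\mathcal Z$. On $\mathcal Z$, the sums $\sum_lz_{jl}$ of the good groups keep their strict signs.

Consider an observation in the target interval of a good group. Almost surely $\varphi_j(X_i)>0$, so the argument of $\psi_i$ has a fixed nonzero sign near $\{0\}\times\mathcal Z$. There $\psi_i$ is linear, with slope $g_i=b_i$ if $B_j<A_j$ and $g_i=a_i$ otherwise. Over the target interval these slopes sum to $\min(A_j,B_j)$.

Each $\psi_i$ is $G$-Lipschitz. Consequently, near $\{0\}\times\mathcal Z$,
$$
Q_\epsilon(v,z)-Q_\epsilon(0,z)\ge n\Gamma_n(v),
$$
where
$$
\Gamma_n(v)=2\lambda\langle t_0,v\rangle_V+\frac1n\Big\{\sum_{\rm outside}\psi_i(v(X_i))+\sum_{\rm good}g_iv(X_i)-G\sum_{\rm rest}|v(X_i)|\Big\}.
$$
The three sums run over observations outside all the intervals, observations in target intervals of good groups, and all remaining observations. The function $\Gamma_n$ does not depend on $\epsilon$.

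If $\Gamma_n(v)>0$ for all $v\ne0$, then $\{0\}\times\mathcal Z$ is a trap of $Q_\epsilon$. In that case $\mathcal T_n(k_{\epsilon,s})$ holds for every sufficiently small $\epsilon$ and, given $\epsilon$, every sufficiently small $s$.

**Step 5. Positivity of $\Gamma_n$.** The rescaled contents of the groups are exchangeable. Those of any two groups converge in total variation to independent marked Poisson processes, one for each interval. All moments of the counts are bounded. Since $v$ is Lipschitz and $\lambda_n\to0$, Chebyshev's inequality and convergence of Riemann sums give
$$
\Gamma_n(v)\to\int_{I_1}w_1(v(x))\,dx+\int_{I_2}w_2(v(x))\,dx
$$
in probability, where
$$
\begin{aligned}
w_1(r)&=(1-2\beta)\bar\psi_1(r)+2\beta\{p_K\,r\,E\min(A,B)-(1-p_K)G|r|\},\\
w_2(r)&=(1-2K\beta)\bar\psi_2(r)-2K\beta G|r| .
\end{aligned}
$$
Here $\bar\psi_1$ and $\bar\psi_2$ are the conditional means of $\psi_i$ on the two halves. The pair $(A,B)$ has the limiting Poisson law of $(A_j,B_j)$.

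By Step 2, $\bar\psi_2(r)\ge\mu_0|r|$ for all $r$, and $\bar\psi_1(r)\ge\mu_0r$ for $r>0$. Also $|E\min(A,B)|\le G$. The choice of $\beta$ therefore makes $w_2(r)$ positive for $r\neq0$ and $w_1(r)$ positive for $r>0$.

A Poisson interval contains exactly one observation with probability $e^{-1}$. Hence
$$
E\min(A,B)=\mu-E(A-B)_+\le\mu-\kappa .
$$
For $r<0$ this gives
$$
w_1(r)/|r|\ge-\mu+2\beta\{p_K\kappa-(1-p_K)G\}\ge\beta\kappa-\mu>0 .
$$

The limit of $\Gamma_n(v)$ is thus at least a positive multiple of $\int|v|$. The functions $\Gamma_n$ are positively homogeneous and uniformly Lipschitz on the finite-dimensional space $V$. A finite net of its unit sphere shows that
$$
P(\Gamma_n(v)>0\text{ for all }v\ne0)\to1 .
$$
By Step 4 and two applications of Fatou's lemma,
$$
\liminf_{\epsilon\downarrow0}\,\liminf_{s\downarrow0}P(\mathcal T_n(k_{\epsilon,s}))\to1\qquad(n\to\infty).
$$

**Step 6. Genericity.** Kernels $k_0$ of the form used in Step 4 are dense in $\mathcal K$. Indeed, the tensor-product Bernstein polynomials of a smooth kernel are positive semidefinite and converge to it with all derivatives. Adding a small positive multiple of $\sum_j(xx')^j$, up to the same degree, makes the space contain all polynomials of that degree.

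For fixed $n$ and $\epsilon$, we have $k_{\epsilon,s}\to k_0$ in $\mathcal K$ as $s\downarrow0$. Steps 1 and 5 therefore show that, for every positive integer $j$, the set
$$
\{k:\ P(\mathcal T_n(k))>1-1/j\text{ for some }n\ge j\}
$$
is open and dense. So is the set of kernels whose sections span a function at supremum distance less than $1/j$ from a given monomial. A kernel in all of these countably many sets is universal and satisfies $\limsup_nP(\mathcal T_n(k))=1$.

Fix such a kernel. On $\mathcal T_n(k)$, there is a local minimizer with $|f(X_i)-t_0|<1/n$ for all $i$. Equation (3.1) gives $2\lambda\|f\|^2\le G(|t_0|+1)$, so $\|f\|\le C\sqrt n$. Since $k$ is smooth, $\|f'\|_\infty\le C\|f\|$. The largest gap between the covariates is $O_p(n^{-1}\log n)$. Hence $\|f-t_0\|_\infty=O_p(n^{-1/2}\log n)$, which proves part 2. ∎

### A.6. Proof of Proposition 4.1

Let $\varpi$ be the common modulus of continuity. The two weights in $\ell$ sum to one. Hence $\ell(O,\cdot)$ is $L(y_0,\cdot)$ plus a function whose derivative has modulus $G\varpi$. By the sum rule for a convex function and a continuously differentiable one, a local minimizer $f$ satisfies (3.1) with slopes for which
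$$
\ell(O_i,f(X_i)+r)-\ell(O_i,f(X_i))\ge g_ir-G\varpi(|r|)|r|\qquad(r\in\mathbb R).
$$

Fix $f_0\in\mathcal H$. By (3.1), for small $\lambda$ the Hilbert and supremum norms of $f$ and $f_0$ are at most $B=C/\lambda$. For any continuous kernel, symmetrization and contraction give
$$
\sup_{\|h\|\le B}\big|(\mathbb P_n-P)\{\ell(O,h(X))-\ell(O,0)\}\big|=O_p(B/\sqrt n). \tag{A.8}
$$

Take $r=n^{-1/4}(f_0-f)(X_i)$ in the slope inequality, average over $i$, and multiply by $n^{1/4}$. By (3.1),
$$
\mathbb P_n[g(f-f_0)]=2\lambda\langle f,f_0-f\rangle\le\lambda\|f_0\|^2 .
$$
Now apply (A.8), the integrated form of (A.1), and the convexity of $R$. Uniformly over local minimizers,
$$
R(f)-R(f_0)\le\lambda\|f_0\|^2+CB\big\{Err_n+\varpi(2Bn^{-1/4})+O_p(n^{-1/4})\big\}.
$$
The right side tends to zero in probability if $\lambda_n\to0$ sufficiently slowly. The required speed does not depend on $f_0$, so universality completes the proof. ∎
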